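# Generalization and Optimization under a Changing Tail Index: The Role of the Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradients can have lighter tails at the minimizer than elsewhere, and it has been proposed that the tail at the minimizer is what governs learning. Existing excess-risk bounds cannot test this proposal, because they involve a single tail index. We settle the question for strongly convex losses whose gradients have tail index $\alpha$ at the minimizer and $\beta<\alpha$ away from it. Without smoothness, the minimax excess risk from $N$ samples is $N^{-(2-1/\alpha-1/\beta)}$, the geometric mean of the two classical rates. One pass of the stochastic proximal point method attains it without knowing either tail. Empirical risk minimization attains it if and only if $\beta\le 4/3$, and we find its exact rate otherwise. No method that evaluates one gradient per sample attains it. We determine the optimal rate for every number of epochs, achieve it with two stages of clipped SGD, and show that $N^{2/\beta-2/\alpha}$ epochs are necessary and sufficient. We also identify how much smoothness makes the outer tail irrelevant. The upper bounds are dimension-free and match the lower bounds up to constants.

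## 1. Introduction

Heavy-tailed gradient noise is the usual explanation for the success of gradient clipping (Zhang et al., 2020). The theory describes this noise by one tail index, although measured indices vary during training (Şimşekli et al., 2019). This paper asks which index determines the achievable accuracy.

We observe i.i.d. samples $\xi_1,\dots,\xi_N$ and want to solve

$$\min_{x\in\mathcal X}F(x):=\mathbb E f(x,\xi),\tag{1}$$

whose solution is denoted by $x_\star$. Empirical risk minimization (ERM) returns the minimizer $\widehat x$ of $F_N(x)=\frac1N\sum_i f(x,\xi_i)$. Clipped SGD (ClipSGD) draws uniform indices $i_t$ and iterates

$$x^{t+1}=\mathrm{proj}\big(x^t-\gamma_t\,\mathrm{clip}_{\lambda}(\nabla f(x^t,\xi_{i_t}))\big),\qquad \mathrm{clip}_\lambda(v)=\min\{1,\lambda/\|v\|\}\,v.\tag{2}$$

Shestakov et al. (2026) bound the errors of both methods in terms of $\nabla f(x_\star,\xi)$. They conclude that its tail is the decisive quantity, and they emphasize that it may be lighter than the tails met along the trajectory. However, their losses share a deterministic smoothness constant. The difference $\nabla f(x,\xi)-\nabla f(x_\star,\xi)$ is then bounded, so the tail index is the same at every point. The situation that motivates their conclusion lies outside their assumptions.

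This situation arises in the simplest models. Consider $\ell_2$-regularized logistic regression in dimension $d\ge3$. Let the features be $w=Ru$, where $u$ is uniform on the sphere and the independent radius $R$ has finite mean and infinite variance. Let the labels follow the logistic model with parameter $\theta\ne0$.

By symmetry, $x_\star$ is a positive multiple of $\theta$. Given $w$, the logistic gradient at $x_\star$ has second moment at most $2R^2e^{-c|\langle\theta,w\rangle|}$ for some $c>0$, and the average of this over $u$ is $O(R)$. Thus the variance at $x_\star$ is finite. Any $x$ that is not a positive multiple of $\theta$ misclassifies a constant fraction of the large points, so its gradient inherits the heavy tail of $R$.

### 1.1. Contributions

Let $\alpha$ be the tail index at the minimizer and $\beta<\alpha$ the index elsewhere.

- **The minimax rate.** Without smoothness, the two tails contribute equally. For $\nu$-Hölder gradients, the tail at the minimizer alone governs the rate exactly when $1-1/\beta\ge(1-\nu)(1-1/\alpha)$. The stochastic proximal point method is optimal in all cases.
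- **The exact rate of ERM.** ERM is optimal for $\beta\le4/3$. For $\beta>4/3$ it is polynomially suboptimal, even at constant confidence.
- **The exact value of an epoch.** We give matching upper and lower bounds for gradient methods that use $K$ epochs, for every $K$.

The table summarizes the nonsmooth case, with $Q=N^{1/\beta-1/\alpha}$ and $\kappa=\frac{1-1/\alpha}{1+2/\beta-2/\alpha}$.

| | Excess risk divided by $N^{-2(\alpha-1)/\alpha}$ | Rate for $\alpha=2$, $\beta=3/2$ |
|---|---|---|
| Classical guarantee, using $\beta$ only | $Q^2$ | $N^{-2/3}$ |
| Best method with one gradient per sample | $Q^{1+2\kappa}$ | $N^{-17/24}$ |
| ERM | $Q^{\max\{1,\,2\beta/(4-\beta)\}}$ | $N^{-4/5}$ |
| Minimax rate | $Q$ | $N^{-5/6}$ |
| Prediction from $\alpha$ only (unattainable) | $1$ | $N^{-1}$ |

## 2. Related work

Three lines of work are relevant: heavy-tailed optimization, the generalization of ERM, and methods that use a sample more than once.

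**Optimization under heavy-tailed noise.** With a bounded $\beta$-th moment everywhere, the optimal strongly convex rate is $N^{-2(\beta-1)/\beta}$ (Zhang et al., 2020). Recent work examines whether clipping is needed (Fatkhullin et al., 2025) and sharpens the dependence on confidence (Zhang et al., 2026). Lobanov et al. (2026) and Nekrasova et al. (2026) let the *scale* of the noise depend on the iterate, but keep one exponent. We know of no earlier minimax rate that involves two indices.

**Generalization and stability.** Dimension-free bounds for strongly convex ERM come from stability (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2009). The closest work is that of Shestakov et al. (2026), who adapt this argument to infinite variance under uniform smoothness. In our setting the usual stability argument is not sharp. We add a fourth-moment estimate, obtained by applying the projection of Hoeffding (1948) to the optimal empirical *value*. Our lower bound follows Feldman (2016) and Burla & Livni (2026) in attaching a bad point to each dataset. The multiscale embedding that makes this point the empirical minimizer appears to be new.

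**Proximal steps and repeated passes.** The *distance* from stochastic proximal iterates to $x_\star$ is known to be controlled by the variance at $x_\star$ (Asi & Duchi, 2019). We build on this observation to control the excess risk. Benefits of several passes have been shown for SGD on particular problems (Pillaud-Vivien et al., 2018; Sekhari et al., 2021), whereas our lower bound applies to all first-order methods with a given number of epochs. It assigns the hard function of Nemirovski & Yudin (1983) to rare samples, using local smoothing (Guzmán & Nemirovski, 2015) and a random rotation (Woodworth & Srebro, 2016).

## 3. Main results

**Notation.** Norms are Euclidean, and $\mathcal X\subseteq\mathbb R^d$ is closed and convex. Losses are differentiable, and $\nabla F=\mathbb E\nabla f(\cdot,\xi)$. We put $\varepsilon(\xi)=\nabla f(x_\star,\xi)-\nabla F(x_\star)$. The symbol $\lesssim$ hides constants that depend only on $\alpha$ and $\beta$. The symbol $\lesssim_\delta$ also allows dependence on $\delta$.

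**Assumptions.** Fix $1<\beta\le\alpha\le2$, $\nu\in[0,1]$ and $\mu,\sigma,L>0$.

**Assumption 3.1** (Strong convexity). *Almost surely $f(x,\xi)=\frac\mu2\|x\|^2+h(x,\xi)$, with $h(\cdot,\xi)$ convex on $\mathbb R^d$.*

**Assumption 3.2** (Tail at the minimizer). *For all $t>0$, $\mathbb P(\|\varepsilon\|>t)\le(\sigma/t)^\alpha$. If $\alpha=2$, we require $\mathbb E\|\varepsilon\|^2\le\sigma^2$.*

**Assumption 3.3** (Tail elsewhere). *There is a random variable $L_\xi$ with $\mathbb EL_\xi^\beta\le L^\beta$ such that*
$$\|\nabla h(x,\xi)-\nabla h(y,\xi)\|\le L_\xi\|x-y\|^\nu\qquad\forall x,y\in\mathbb R^d.$$

The case $\nu=0$ describes Lipschitz losses with weight decay, where the Lipschitz constant is heavy-tailed. It includes the logistic example, with $\alpha=2$, whenever $\mathbb ER^\beta<\infty$. The smoothness assumption of Shestakov et al. (2026) corresponds to $\nu=1$ and constant $L_\xi$.

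A problem is *admissible* if it satisfies all three assumptions, in any finite dimension. Throughout,

$$a=1-\frac1\alpha,\qquad b=1-\frac1\beta,\qquad r=\frac{\sigma}{\mu N^{a}},\qquad H=\frac{L}{N^{b}},\qquad Q=\frac{H}{\mu r}=\frac{LN^{1/\beta}}{\sigma N^{1/\alpha}}.$$

Here $r$ is the accuracy with which $N$ samples locate $x_\star$. For $\nu=0$, the quantity $H$ is the slope of $F$ that can be carried by samples too rare to be observed.

### 3.1. The minimax generalization rate

The stochastic proximal point method (SPP) starts anywhere and computes

$$x^t=\arg\min_{x\in\mathcal X}\Big\{f(x,\xi_t)+\frac{\mu(t-1)}4\|x-x^{t-1}\|^2\Big\},\qquad t=1,\dots,N.\tag{3}$$

It returns the average $\overline x$ of $x^{\lceil N/2\rceil},\dots,x^{N-1}$. Its only parameter is $\mu$. Define

$$\mathcal R_\nu(N)=\mu r^2+Hr^{1+\nu}.$$

**Theorem 3.1.** *Let $N\ge2$.*

1. *For every admissible problem and every $\delta\in(0,1)$, SPP satisfies $F(\overline x)-F(x_\star)\lesssim_\delta\mathcal R_\nu(N)$ with probability at least $1-\delta$.*
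2. *Let $\delta\le1/4$ and $N\ge\ln(1/\delta)$. For every method, even one with full access to the sampled functions, there is an admissible problem on $\mathbb R$ on which its excess risk is $\gtrsim\mathcal R_\nu(N/\ln(1/\delta))$ with probability at least $\delta$.*

As $N\to\infty$, the rate is of order $\mu r^2$ exactly when $b\ge(1-\nu)a$. The conclusion of Shestakov et al. (2026) therefore extends to smooth losses with heavy-tailed smoothness constants. It fails for $\nu=0$ whenever $\beta<\alpha$, since the rate is then

$$\frac{\sigma L}{\mu}\,N^{-(2-1/\alpha-1/\beta)}.$$

Strong convexity of the individual losses is essential. If only $F$ is strongly convex, even zero noise at the minimizer does not improve the classical rate (Remark B.1).

### 3.2. Generalization bounds for ERM

The remaining results assume

$$\nu=0,\qquad\sigma\le L,\qquad N\ge C_0(L/\sigma)^4,\tag{4}$$

where $C_0$ is a sufficiently large absolute constant. Then $Q\ge1$, and the minimax rate is $\mu r^2Q$.

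**Theorem 3.2.** *Assume (4), and let*
$$\mathcal R_{\rm ERM}=\mu r^2\,Q^{\max\left\{1,\frac{2\beta}{4-\beta}\right\}}.$$

1. *For every admissible problem and every $\delta\in(0,1)$, we have $F(\widehat x)-F(x_\star)\lesssim_\delta\mathcal R_{\rm ERM}$ with probability at least $1-\delta$.*
2. *For some admissible problem, $F(\widehat x)-F(x_\star)\gtrsim\mathcal R_{\rm ERM}$ with probability at least $1/10$.*

The threshold $4/3$ is the conjugate exponent of $4$. The influence of one sample on ERM has $L^4$ norm of order at most $rN^{-1/4}$, apart from a term that can be absorbed (Lemma A.3). Hölder's inequality pairs this with the $L^{4/3}$ norm of $L_\xi$, and part 2 shows that this pairing loses nothing.

### 3.3. Convergence guarantees for $K$ epochs

A *first-order method* adaptively chooses pairs $(i,x)$ and receives $f(x,\xi_i)$ and $\nabla f(x,\xi_i)$. It may be randomized and may return any point. For an integer $K\ge1$, it is a *$K$-epoch method* if, on every dataset, it queries each index at most $K$ times in expectation. This covers sampling with replacement, reshuffling, mini-batches and full gradients, with any update rule.

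Define

$$p(N,K)=\frac1N\max\Big\{1,\frac{Q^2}K\Big\}^{\frac1{1+2(a-b)}},\qquad \mathcal R(N,K)=\mu r^2Q\,\max\Big\{1,\frac{Q^2}K\Big\}^{\frac{a}{1+2(a-b)}}.$$

In this subsection $\mathcal X=\mathbb R^d$, and $x_\star$ lies in the ball $\mathcal B=\{x:\|x\|\le L/\mu\}$.

---

**Algorithm 1** Two-stage ClipSGD

1. Set $\ell=\lceil4\ln(3/\delta)\rceil$, $n=\lfloor N/(2\ell)\rfloor$, $p=p(n,K)$ and $\varrho=C\sigma p^a/\mu$, where $C=C(\alpha,\beta)$ is sufficiently large.
2. Take $\ell$ disjoint blocks of $n$ samples. On each block, run $nK$ steps of (2) from $0$, projected onto $\mathcal B$, with $\gamma_t=\frac4{\mu(t+1)}$ and $\lambda=6Lp^{-1/\beta}$. Keep the last iterates.
3. Choose one of these points, $z$, that is within $2\varrho/3$ of more than half of them. If there is none, choose any of them.
4. Starting from $z$, make one pass of clipped steps over $n\ell$ unused samples, projected onto $\mathcal B\cap\{\|x-z\|\le\varrho\}$. Use threshold $\lambda'=6Ln^{1/\beta}$ and step size $\varrho/\lambda'$. Return the average of the query points.

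---

Step 3 is the confidence-boosting device of Nemirovski & Yudin (1983).

**Theorem 3.3.** *Assume (4).*

1. *Algorithm 1 is a $K$-epoch method. If $n\ge C_0(L/\sigma)^4$, then on every admissible problem with $x_\star\in\mathcal B$ its excess risk is $\lesssim\mathcal R(n,K)$ with probability at least $1-\delta$.*
2. *For every $K$-epoch method, there is an admissible problem with $x_\star\in\mathcal B$ on which its excess risk is $\gtrsim\mathcal R(N,K)$ with probability at least $1/4$.*

**Corollary 3.4.** *At fixed confidence, the number of epochs needed to attain the minimax rate is of order*

$$Q^2=\frac{L^2N^{2/\beta-1}}{\sigma^2N^{2/\alpha-1}}.$$

Shestakov et al. (2026) show that an empirical second moment with tail index $\alpha<2$ grows as $N^{2/\alpha-1}$. The corollary gives this quantity an operational meaning: the required number of epochs is its value away from the minimizer divided by its value at the minimizer. For $K\ge Q^2$, Theorem 3.1 shows that Algorithm 1 also has the optimal dependence on $\delta$.

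The separations persist at finite variance. For $\alpha=\beta=2$ and $\sigma\ll L$, the minimax rate is $\sigma L/(\mu N)$, whereas ERM and all one-epoch methods have worst-case risk at least of order $L^2/(\mu N)$.

## 4. Conclusion

The tail at the minimizer determines how accurately the minimizer can be located, and the tail elsewhere determines what that error costs. Once the two differ, proximal steps, ERM and single gradient steps can have different rates, and repeated passes give polynomial gains.

Several questions remain. Theorems 3.2 and 3.3 concern $\nu=0$, and their sharp analogues for $\nu>0$ are not determined here. Their hard instances depend on $N$ and have large dimension, exponentially large in the case of ERM. Theorem 3.3 does not constrain methods that spend most of their queries on a few samples.

# A. Generalization bounds

We begin with two auxiliary lemmas. Define

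$$P(x)=\langle\nabla F(x_\star),x-x_\star\rangle+\tfrac\mu2\|x-x_\star\|^2,$$
$$B(x,\xi)=h(x,\xi)-h(x_\star,\xi)-\langle\nabla h(x_\star,\xi),x-x_\star\rangle,$$

and $D=P+B$. Then

$$f(x,\xi)-f(x_\star,\xi)=\langle\varepsilon(\xi),x-x_\star\rangle+D(x,\xi),\qquad\mathbb ED(x,\xi)=F(x)-F(x_\star).$$

Convexity gives $B\ge0$ on $\mathbb R^d$. Optimality of $x_\star$ gives $D\ge P\ge\frac\mu2\|x-x_\star\|^2$ on $\mathcal X$.

**Lemma A.1.** *For all $x$ and $y$,*
$$B(x,\xi)\le L_\xi\|x-x_\star\|^{1+\nu},\qquad B(x,\xi)\le2B(y,\xi)+2L_\xi\|x-y\|^{1+\nu}.$$

*Proof.* Assumption 3.3 gives $B(y\pm v,\xi)\le B(y,\xi)\pm\langle\nabla B(y,\xi),v\rangle+L_\xi\|v\|^{1+\nu}$. For the first claim, take $y=x_\star$. For the second, add the two inequalities with $v=x-y$ and use $B(y-v,\xi)\ge0$. $\square$

Assumption 3.2 implies, by integration, that for all $t>0$,

$$\mathbb E\big[\|\varepsilon\|\mathbf 1\{\|\varepsilon\|>t\}\big]\lesssim\sigma^\alpha t^{1-\alpha},\qquad\mathbb E\min\{\|\varepsilon\|,t\}^2\lesssim\sigma^\alpha t^{2-\alpha}.\tag{5}$$

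**Lemma A.2.** *Let $\rho=\delta^{-1/\alpha}r$ and $\widetilde\varepsilon=\varepsilon\,\mathbf 1\{\|\varepsilon\|\le N\mu\rho\}$. With probability at least $1-\delta$, we have $\widetilde\varepsilon_i=\varepsilon_i$ for all $i\le N$. Moreover, for $k\le N+1$,*
$$\|\mathbb E\widetilde\varepsilon\|\lesssim\mu\rho,\qquad\mathbb E\|\widetilde\varepsilon\|^2\lesssim N\mu^2\rho^2,\qquad\mathbb E\Big\|\sum_{i\le k}\widetilde\varepsilon_i\Big\|^4\lesssim(N\mu\rho)^4.$$

*Proof.* For $t=N\mu\rho$ we have $(\sigma/t)^\alpha=\delta/N$, so a union bound gives the probability claim. The first two estimates follow from (5) and $\mathbb E\varepsilon=0$. For the third, put $Y_i=\widetilde\varepsilon_i-\mathbb E\widetilde\varepsilon$, so that $\|Y_i\|\le2t$. Expanding the fourth power gives
$$\mathbb E\Big\|\sum_iY_i\Big\|^4\le\sum_i\mathbb E\|Y_i\|^4+3\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^2\lesssim t^4.$$
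Finally, $k\|\mathbb E\widetilde\varepsilon\|\lesssim t$. $\square$

Define the truncated loss $\widetilde f(x,\xi)=\langle\widetilde\varepsilon,x-x_\star\rangle+D(x,\xi)$. It is $\mu$-strongly convex and vanishes at $x_\star$. On the event of Lemma A.2, each $\widetilde f(\cdot,\xi_i)$ differs from $f(\cdot,\xi_i)$ by a constant, so the outputs of SPP and ERM are unchanged.

It therefore suffices to bound the *expected* excess risk of each method *run on $\widetilde f$*. Markov's inequality then gives the stated bounds with probability $1-2\delta$, and we rename $\delta$. The truncation is used only in the analysis.

### A.1. Proof of Theorem 3.1, part 1

Write $A_t=t(t+1)/2$, $d_t=x^t-x_\star$, $m_t=x^t-x^{t-1}$ and $D_t=D(x^t,\xi_t)$.

**Step 1: loss after the update, and total movement.** Multiplied by $t$, the objective in (3) is $\mu A_t$-strongly convex. Comparing its minimizer with $x_\star$ gives

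$$t\langle\widetilde\varepsilon_t,d_t\rangle+tD_t+\frac{\mu A_{t-1}}2\|m_t\|^2+\frac{\mu A_t}2\|d_t\|^2\le\frac{\mu A_{t-1}}2\|d_{t-1}\|^2.\tag{6}$$

Since $\widetilde\varepsilon$ is bounded, induction shows that all these terms are bounded. Summing over $t$,

$$\sum_{t=1}^NtD_t+\frac\mu2\sum_{t=2}^NA_{t-1}\|m_t\|^2\le-\sum_{t=1}^Nt\langle\widetilde\varepsilon_t,d_t\rangle.\tag{7}$$

For $t=1$, inequality (6) gives $\mu\|d_1\|\le\|\widetilde\varepsilon_1\|$, so $-\langle\widetilde\varepsilon_1,d_1\rangle\le\|\widetilde\varepsilon_1\|^2/\mu$. For $t\ge2$, split $d_t=m_t+d_{t-1}$. Young's inequality, the bound $t^2\le4A_{t-1}$, and the independence of $\xi_t$ and $d_{t-1}$ give

$$-t\langle\widetilde\varepsilon_t,m_t\rangle\le\frac{\mu A_{t-1}}4\|m_t\|^2+\frac4\mu\|\widetilde\varepsilon_t\|^2,$$

$$-t\,\mathbb E\langle\widetilde\varepsilon_t,d_{t-1}\rangle\le\frac{\mu t}8\mathbb E\|d_{t-1}\|^2+\frac{2t}\mu\|\mathbb E\widetilde\varepsilon\|^2\le\frac{t-1}2\mathbb ED_{t-1}+\frac{2t}\mu\|\mathbb E\widetilde\varepsilon\|^2.$$

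We absorb the terms in $m_t$ and $D_{t-1}$ into the left side of (7). By Lemma A.2, the remaining terms have total expectation $\lesssim N^2\mu\rho^2$. With $N_1=\lceil N/2\rceil$, it follows that

$$\sum_{t=N_1}^N\mathbb ED_t\lesssim N\mu\rho^2,\qquad\sum_{t=N_1+1}^N\mathbb E\|m_t\|^2\lesssim\rho^2.\tag{8}$$

**Step 2: loss before the update.** Let $\Lambda=LN^{1/\beta}=NH$ and $z_t=(L_{\xi_t}/\Lambda)\mathbf 1\{L_{\xi_t}\le\Lambda\}$. Assumption 3.3 gives

$$\mathbb Ez_t^2\le1/N,\qquad\mathbb E\big[L_\xi\mathbf 1\{L_\xi>\Lambda\}\big]\le H.$$

Since $\xi_t$ is independent of $x^{t-1}$, we have $\mathbb E[F(x^{t-1})-F(x_\star)]=\mathbb EP(x^{t-1})+\mathbb EB(x^{t-1},\xi_t)$. Apply the second inequality of Lemma A.1 with $y=x^t$ when $L_{\xi_t}\le\Lambda$, and the first otherwise. This yields

$$\mathbb E[F(x^{t-1})-F(x_\star)]\le\mathbb ED_{t-1}+2\mathbb ED_t+2\Lambda\,\mathbb E\big[z_t\|m_t\|^{1+\nu}\big]+H\,\mathbb E\|d_{t-1}\|^{1+\nu}.$$

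For $z\in[0,1]$ and $u\ge0$, we have $zu^{1+\nu}\le z^2+u^2$, as one sees by treating $u\le1$ and $u>1$ separately. Hence

$$z_t\|m_t\|^{1+\nu}\le\rho^{1+\nu}\Big(z_t^2+\frac{\|m_t\|^2}{\rho^2}\Big),\qquad\|d_{t-1}\|^{1+\nu}\le\rho^{1+\nu}\Big(1+\frac{2D_{t-1}}{\mu\rho^2}\Big).$$

By (8), the sum over $t=N_1+1,\dots,N$ is $\lesssim N\mu\rho^2+NH\rho^{1+\nu}$. Convexity gives $\mathbb E[F(\overline x)-F(x_\star)]\lesssim\mu\rho^2+H\rho^{1+\nu}$. $\square$

### A.2. Proof of Theorem 3.2, part 1

Add an independent sample $\xi=\xi_{N+1}$, and write $\widetilde\varepsilon=\widetilde\varepsilon_{N+1}$. For $k\in\{N,N+1\}$ let

$$Z_k=\min_{x\in\mathcal X}\sum_{i\le k}\widetilde f(x,\xi_i),\qquad W_k=\sum_{i\le k}\widetilde\varepsilon_i.$$

Denote the two minimizers by $\widehat x$ and $\widehat x'$, respectively. Put $\widehat d=\widehat x-x_\star$, $m=\widehat x-\widehat x'$ and $\mathcal E=\mathbb ED(\widehat x,\xi)$. Our goal is to bound $\mathcal E$.

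The sum defining $Z_k$ vanishes at $x_\star$ and is at least $\langle W_k,x-x_\star\rangle+\frac{k\mu}2\|x-x_\star\|^2$. Thus $|Z_k|\le\|W_k\|^2/(2k\mu)$. At its minimizer,
$$\|x-x_\star\|\le\frac{2\|W_k\|}{k\mu},\qquad\sum_{i\le k}D(x,\xi_i)\le\frac{2\|W_k\|^2}{k\mu}.$$
Lemma A.2 and exchangeability now give

$$\mathbb E\|\widehat d\|^2\lesssim\rho^2,\qquad\mathbb EP(\widehat x)+\mathbb EB(\widehat x',\xi)\lesssim\mu\rho^2,\qquad\mathbb EZ_{N+1}^2\lesssim(N\mu\rho^2)^2.\tag{9}$$

In particular, $\mathcal E$ is finite by Lemma A.1.

**Lemma A.3** (Fourth-moment stability). *Let $s_0^2=(\mathcal E+\mu\rho^2)/(N\mu)$. There is a function $s_1(\xi)\ge0$ such that*
$$\mathbb E\|m\|^2\lesssim s_0^2,\qquad\mathbb E\big[\|m\|^2\mid\xi\big]\lesssim s_0^2+s_1(\xi)^2,\qquad\mathbb Es_1(\xi)^4\lesssim\rho^4/N.$$

*Proof.* Strong convexity of the first $N$ losses and $D\ge0$ give $Z_{N+1}-Z_N\ge\frac{N\mu}2\|m\|^2+\langle\widetilde\varepsilon,\widehat d-m\rangle$. We apply Young's inequality to this bound, and we bound $Z_{N+1}$ from above by evaluating at $\widehat x$:

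$$\frac{N\mu}4\|m\|^2+\langle\widetilde\varepsilon,\widehat d\rangle-\frac{\|\widetilde\varepsilon\|^2}{N\mu}\le Z_{N+1}-Z_N\le D(\widehat x,\xi)+\langle\widetilde\varepsilon,\widehat d\rangle.\tag{10}$$

Comparing the two ends and taking expectations proves the first claim. The right inequality also gives $\mathbb E(Z_{N+1}-Z_N)\le\mathcal E+C\mu\rho^2$.

Define $\chi(\xi)=\mathbb E[Z_{N+1}\mid\xi]-\mathbb EZ_{N+1}$. Since $Z_N$ is independent of $\xi$,
$$\mathbb E[Z_{N+1}-Z_N\mid\xi]\le\chi(\xi)+\mathcal E+C\mu\rho^2.$$
Take conditional expectations in the left inequality of (10), and use $\mathbb E\|\widehat d\|\lesssim\rho$ and $\|\widetilde\varepsilon\|\le N\mu\rho$. This proves the second claim with
$$s_1(\xi)^2=\frac{|\chi(\xi)|+\rho\|\widetilde\varepsilon\|}{N\mu}.$$

The variables $\chi(\xi_1),\dots,\chi(\xi_{N+1})$ are orthogonal. By symmetry, $\mathbb E[Z_{N+1}\chi(\xi_i)]=\mathbb E\chi^2$ for each $i$. Bessel's inequality therefore gives $(N+1)\mathbb E\chi^2\le\mathbb EZ_{N+1}^2$. By (9) and Lemma A.2, both $\mathbb E\chi^2$ and $\rho^2\mathbb E\|\widetilde\varepsilon\|^2$ are $\lesssim N\mu^2\rho^4$, which proves the third claim. $\square$

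Fix $0\le\Lambda_0\le\Lambda_1\le\infty$. Lemma A.1 and (9) give

$$\mathcal E\lesssim\mu\rho^2+\mathbb E\big[L_\xi\|m\|\,\mathbf 1\{L_\xi\le\Lambda_1\}\big]+\rho\,\mathbb E\big[L_\xi\mathbf 1\{L_\xi>\Lambda_1\}\big].$$

On $\{L_\xi\le\Lambda_0\}$, we use Cauchy–Schwarz and the first claim of Lemma A.3. On $\{\Lambda_0<L_\xi\le\Lambda_1\}$, we condition on $\xi$ and use the other two claims, Hölder's inequality and $\mathbb EL_\xi\le L$. Young's inequality absorbs the terms containing $s_0$, and we obtain

$$\begin{aligned}\mathcal E\lesssim\ &\mu\rho^2+\frac{L^2+\mathbb E[L_\xi^2\mathbf 1\{L_\xi\le\Lambda_0\}]}{N\mu}\\&+\frac{\rho}{N^{1/4}}\Big(\mathbb E\big[L_\xi^{4/3}\mathbf 1\{\Lambda_0<L_\xi\le\Lambda_1\}\big]\Big)^{3/4}+\rho\,\mathbb E\big[L_\xi\mathbf 1\{L_\xi>\Lambda_1\}\big].\end{aligned}\tag{11}$$

**Case $\beta\le4/3$.** Take $\Lambda_0=0$ and $\Lambda_1=NH$. The $4/3$-moment in (11) is at most $L^\beta\Lambda_1^{4/3-\beta}=\Lambda_1^{4/3}/N$. Hence each of the last two terms is at most $\rho H$. Since $1-a-b\ge1/4$, condition (4) gives $L^2/(N\mu)\le Hr$. Thus $\mathcal E\lesssim_\delta\mu r^2Q$.

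**Case $\beta>4/3$.** Let $n=Q^{4\beta/(4-\beta)}$, so that $Q=n^{1/\beta-1/4}$. Condition (4) gives $Q\le N^{1/4+1/\beta-1/\alpha}\le N^{1/\beta-1/4}$, so $n\le N$.

Take $\Lambda_0=N\mu rn^{-1/4}$ and $\Lambda_1=\infty$. Then $(L/\Lambda_0)^\beta=n/N\le1$. Both $L^2$ and the truncated second moment are at most $\Lambda_0^2n/N$, and the $4/3$-moment is at most $\Lambda_0^{4/3}n/N$. Substituting into (11),

$$\mathcal E\lesssim\mu\rho^2+\mu r^2\sqrt n+\mu\rho r\sqrt n\lesssim_\delta\mu r^2Q^{2\beta/(4-\beta)}.\qquad\square$$

# B. Lower bounds for generalization

Let $\mathrm{hub}_\tau(t)$ equal $t^2/(2\tau)$ for $0\le t\le\tau$ and $t-\tau/2$ for $t\ge\tau$. For a closed convex set $C$, the function $\mathrm{hub}_\tau(\mathrm{dist}(\cdot,C))$ is convex. Its gradient is $1/\tau$-Lipschitz, has norm at most $1$, and vanishes on $C$.

### B.1. Proof of Theorem 3.1, part 2

Let $p=\ln(1/(2\delta))/(2N)\le1/2$ and $w=\sigma p^a/(2\mu)$. Fix a sign $s$. Take $h=0$ with probability $1-p$, and otherwise take

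$$h(x)=-\frac{s\mu w}p\,x+\frac{Lp^{-1/\beta}}2\,w^\nu\,\mathrm{hub}_w(|x-sw|).$$

Then $x_\star=sw$, and $\mathbb E|\varepsilon|^\alpha\le(\mu w)^\alpha(1+p^{1-\alpha})\le\sigma^\alpha$. Since $w^\nu\min\{2,t/w\}\le2t^\nu$ for $t>0$, Assumption 3.3 holds with $L_\xi=Lp^{-1/\beta}$ on rare samples and $L_\xi=0$ otherwise.

With probability $(1-p)^N\ge e^{-2pN}=2\delta$, no rare sample occurs. On this event the law of the output does not depend on $s$. For one of the two signs, the output is therefore at distance at least $w$ from $x_\star$ with probability at least $\delta$. Its excess risk is then at least

$$\tfrac12\mu w^2+\tfrac14Lp^bw^{1+\nu}\gtrsim\mathcal R_\nu(N/\ln(1/\delta)).\qquad\square$$

**Remark B.1.** Suppose that only $F$ has to be strongly convex. Take $p=1/(2N)$, $w=Lp^b/(4\mu)$ and $\mathcal X=[-2w,2w]$. Let $f=\frac\mu{2p}(x-sw)^2$ with probability $p$, and $f=0$ otherwise. Then $F$ is $\mu$-strongly convex, $\varepsilon=0$, and $\mathbb E\sup_{\mathcal X}|f'|^\beta\le L^\beta$. The same argument forces excess risk $\gtrsim H^2/\mu$ with probability at least $1/4$.

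### B.2. Proof of Theorem 3.2, part 2

The next lemma constructs convex sets that all contain the origin. Weak penalties for leaving about $J^2$ of them force the minimizer away from all the others.

**Lemma B.2.** *There is an absolute constant $C_2\ge1$ with the following property. Let $J\ge8$, $n=J^2$ and $g=C_2/\sqrt J$. Let $U$ be a finite set, and call $S\subseteq U$ typical if $\big||S|-n\big|\le4J$. In some finite dimension there are a unit vector $e_0$ and compact convex sets $C_j\ni0$, $j\in U$, such that for every typical $S$ the minimizer $x_S$ of*

$$\frac12\|x-e_0\|^2+g\sum_{j\in S}\mathrm{dist}(x,C_j)\tag{12}$$

*satisfies $\mathrm{dist}(x_S,C_j)\ge1/(10\sqrt J)$ for all $j\notin S$.*

*Proof.* **Construction.** For $l=0,\dots,\lceil\log_{16}(2J)\rceil$, put $\theta_l=16^{-l}/J$ and $c_l=2^{-l}/10$. Choose unit vectors $e^{\rm in}_l,e^{\rm out}_l\in\mathbb R^2$ with inner product $e^{-\theta_l}$.

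For $S\subseteq U$, let $\phi^l_S$ be the tensor product over $j\in U$ whose $j$-th factor is $e_l^{\rm in}$ if $j\in S$ and $e_l^{\rm out}$ otherwise. Then

$$\langle\phi_S^l,\phi_{S'}^l\rangle=e^{-\theta_l|S\triangle S'|}.$$

For typical $S$ define

$$s_S=\frac12-\frac{|S|-n}{16J}\in\Big[\frac14,\frac34\Big],\qquad z_S=\bigoplus_lc_l\phi_S^l,\qquad x_S=(s_S,z_S).$$

Note that $\|z_S\|^2=\sum_lc_l^2\le1/64$. Let $e_0=(1,0)$, and let $C_j$ be the convex hull of $0$ and all $x_{S'}$ with $S'$ typical and $j\in S'$.

**Separation.** For every point of $C_j$, the block $l=0$ lies in the subspace where the $j$-th tensor factor is $e_0^{\rm in}$. If $j\notin S$, the distance from $c_0\phi^0_S$ to this subspace is $c_0\sqrt{1-e^{-2/J}}\ge1/(10\sqrt J)$.

**Optimality.** It remains to show that $x_S$ minimizes (12). Fix a typical $S$ and put $k=|S|\in[n/2,2n]$. For another typical $S'$, write $u=|S\setminus S'|$, $v=|S'\setminus S|$ and $t=u+v$. Then

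$$\langle e_0-x_S,x_{S'}-x_S\rangle=(1-s_S)\frac{u-v}{16J}+\sum_lc_l^2(1-e^{-\theta_lt})\le\frac{3u-v}{64J}+\frac{u+v}{64J}=\frac u{16J}.$$

Because $|u-v|\le8J$, the same expression is also at most $1$. Hence

$$\langle e_0-x_S,x_{S'}-x_S\rangle\le\min\{1,u/J\}.\tag{13}$$

For $j\in S$ and $C_1=8e^{10}$, define

$$\eta_j^l=\phi^l_{S\setminus\{j\}}-\frac1k\sum_{i\in S}\phi^l_{S\setminus\{i\}},\qquad\eta_j=\bigoplus_l\frac{C_1}{c_l}\eta_j^l.$$

The vectors $\eta_j$ sum to zero. Also $\|\eta^l_j\|^2\le2(1-e^{-2\theta_l})\le4\theta_l$, so $\|\eta_j\|^2\le400C_1^2J^{-1}\sum_l4^{-l}$.

Suppose that $j\in S\cap S'$. Removing $i$ from $S$ changes $|S\triangle S'|$ to $t+1$ if $i\in S'$, and to $t-1$ for the other $u$ elements of $S$. Therefore

$$\langle\eta_j^l,\phi^l_{S'}\rangle=-\frac uke^{-\theta_lt}\big(e^{\theta_l}-e^{-\theta_l}\big)\le-\frac{2u\theta_l}ke^{-\theta_lt}.$$

In particular, $\langle\eta_j,z_S\rangle=0$.

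Take the smallest $l$ with $\theta_l\le1/\max\{u,J\}$. It exists because $u\le2n$, and it satisfies $\theta_l\ge1/(16\max\{u,J\})$. Since $t\le2u+8J$, we also have $\theta_lt\le10$. Every scale contributes a nonpositive amount, so keeping only this one gives

$$k\langle\eta_j,z_{S'}-z_S\rangle\le-\frac{C_1e^{-10}}8\cdot\frac u{\max\{u,J\}}=-\min\{1,u/J\}.\tag{14}$$

Now set $y_j=(e_0-x_S)/k+(0,\eta_j)$. Then $\sum_{j\in S}y_j=e_0-x_S$, and $\|y_j\|\le g$ for a suitable absolute constant $C_2$. By (13) and (14), $\langle y_j,x_{S'}-x_S\rangle\le0$ whenever $j\in S'$. At the origin,

$$\langle y_j,0-x_S\rangle=-\frac{s_S-s_S^2-\|z_S\|^2}{k}\le0.$$

Thus $y_j$ is normal to $C_j$ at $x_S\in C_j$. As $\|y_j\|\le g$, it is a subgradient of $g\,\mathrm{dist}(\cdot,C_j)$ at $x_S$. These subgradients cancel the gradient $x_S-e_0$ of the quadratic term, so $x_S$ is the unique minimizer of (12). $\square$

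We now prove the theorem. Define $n$ by $2C_2n^{1/\beta-1/4}=Q$. As in Appendix A.2, condition (4) implies $n\le N$. If $\beta\le4/3$ or $n<64$, then $\mathcal R_{\rm ERM}\lesssim\mu r^2Q$, and Theorem 3.1 with $\delta=1/4$ gives the claim.

Otherwise, apply Lemma B.2 with $J=\sqrt n$ and $|U|=100N^2$. A sample is a pair $(\zeta,j)$ with independent components:

- $\zeta$ equals each of $\pm1$ with probability $1/(2N)$, and is $0$ otherwise;
- $j$ is uniform on $U$ with probability $n/N$, and is empty otherwise.

Define

$$h(x,\xi)=N\mu r^2\big(-\zeta\langle e_0,x/r\rangle+g\,\mathrm{dist}(x/r,C_j)\big),$$

where the distance term is omitted for empty $j$. We make this loss differentiable at the end.

The minimizer is $x_\star=0$. The noise there is $\varepsilon=-N\mu r\zeta e_0$, so $\mathbb E\|\varepsilon\|^\alpha=\sigma^\alpha$. We may take $L_\xi=2N\mu rg$ for nonempty $j$ and $L_\xi=0$ otherwise. Since $2gn^{1/\beta}=Q$, this gives $\mathbb EL_\xi^\beta=L^\beta$.

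The event $\sum_i\zeta_i=1$ has probability at least $1/(2e)$. Independently, with probability at least $0.9$, the observed nonempty indices are distinct and form a typical set $S$. This follows from Chebyshev's inequality and a union bound over pairs. Both events hold with probability greater than $1/10$.

On these events, $F_N(rx)/(\mu r^2)$ equals (12) up to a constant. Hence $\widehat x=rx_S$, and

$$F(\widehat x)-F(0)\ge\frac{\mu r^2ng}{|U|}\sum_{j\notin S}\mathrm{dist}(x_S,C_j)\ge\frac{\mu r^2ng}{20\sqrt J}\gtrsim\mu r^2\sqrt n\gtrsim\mathcal R_{\rm ERM}.$$

Finally, replace $\mathrm{dist}$ by $\mathrm{hub}_\tau(\mathrm{dist})$. The losses become differentiable, with the stated $x_\star$, $\varepsilon$ and $L_\xi$. As $\tau\to0$, both $F$ and $F_N$ converge uniformly, and strong convexity makes the empirical minimizers converge. There are finitely many datasets, so the bound persists for small $\tau$. $\square$

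# C. Optimization bounds

Under (4), the number $p=p(N,K)$ satisfies

$$\frac1N\le p\le N^{-1/4}\le\frac1{100},\qquad\frac{L^2p^{2b-1}}{NK}\le\sigma^2p^{2a},\qquad\mathcal R(N,K)=\frac{H\sigma p^a}\mu.\tag{15}$$

The middle relation is an equality when $K\le Q^2$. To verify (15), write $p=\max\{1/N,(L^2/(\sigma^2NK))^{1/(1+2(a-b))}\}$ and note that $1+2(a-b)\le2$.

### C.1. Proof of Theorem 3.3, part 1

Each sample is queried at most $K$ times in expectation, so Algorithm 1 is a $K$-epoch method.

Since $\nabla F(x_\star)=0$, we have $\|\nabla f(x,\xi)\|\le G_\xi:=\|\varepsilon\|+L_\xi+2L$ on $\mathcal B$. For $\lambda\ge6L$, the assumptions and (5) give

$$\mathbb P(G_\xi>\lambda)\le2(3L/\lambda)^\beta,\qquad\mathbb E(G_\xi-\lambda)_+\lesssim L^\beta\lambda^{1-\beta},\qquad\mathbb E\min\{G_\xi,\lambda\}^2\lesssim L^\beta\lambda^{2-\beta}.\tag{16}$$

**First stage.** Fix a block, and use (15) with $n$ in place of $N$. Let $I=\{i:G_{\xi_i}>\lambda\}$, and define

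$$E=\Big\|\frac1n\sum_i\varepsilon_i\Big\|+\frac1n\sum_{i\in I}\|\varepsilon_i\|,\qquad V=\frac1n\sum_i\min\{G_{\xi_i},\lambda\}^2.$$

By (16), $\mathbb P(i\in I)\le p$. Splitting at $t=\sigma p^{-1/\alpha}$ and using (5) gives $\mathbb E[\|\varepsilon_i\|\mathbf 1\{i\in I\}]\lesssim\sigma p^a$. Lemma A.2 and Markov's inequality now show that, with probability at least $0.95$,

$$|I|\le n/2,\qquad E\lesssim\sigma p^a,\qquad V\lesssim L^2p^{2b-1}.$$

Condition on such a block. For $x\in\mathcal B$, write $\mathrm{clip}_\lambda(\nabla f(x,\xi_i))=w_i\nabla f(x,\xi_i)$, where $w_i\in[0,1]$ and $w_i=1$ for $i\notin I$. With $d=x-x_\star$, strong convexity of each loss gives

$$\frac1n\sum_iw_i\langle\nabla f(x,\xi_i),d\rangle\ge\frac1n\sum_iw_i\big(\mu\|d\|^2+\langle\varepsilon_i,d\rangle\big)\ge\frac\mu2\|d\|^2-E\|d\|\ge\frac\mu4\|d\|^2-\frac{E^2}\mu.$$

Consequently $u_t=\mathbb E\|x^t-x_\star\|^2$, with expectation over the indices, obeys

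$$u_{t+1}\le(1-\gamma_t\mu/2)u_t+2\gamma_tE^2/\mu+\gamma_t^2V.$$

Multiply by $t(t+1)$ and sum over $t\le T=nK$. Using (15), we obtain

$$u_{T+1}\le\frac{4E^2}{\mu^2}+\frac{16V}{\mu^2nK}\lesssim\frac{\sigma^2p^{2a}}{\mu^2}.$$

If the constant in $\varrho$ is large enough, each run ends within $\varrho/3$ of $x_\star$ with probability at least $0.9$. By Hoeffding's inequality, more than half of the runs do so with probability at least $1-e^{-0.32\ell}\ge1-\delta/3$. In that case the point $z$ in step 3 exists. Since two majorities intersect, $\|z-x_\star\|\le\varrho$.

**Second stage.** Condition on such a point $z$. Let $g_t$ be the clipped gradients, $d_t=x^t-x_\star$, and $\mathbb E_t$ the expectation given the past. Then $\|d_t\|\le2\varrho$, and (16) gives

$$\|\mathbb E_tg_t-\nabla F(x^t)\|\lesssim\lambda'/n,\qquad\mathbb E_t\|g_t\|^2\lesssim\lambda'^2/n.$$

Expanding $\|d_{t+1}\|^2$ and telescoping yields

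$$\sum_{t=1}^{n\ell}\langle g_t,d_t\rangle\le\frac{\varrho\lambda'}2+\frac\varrho{2\lambda'}\sum_{t=1}^{n\ell}\|g_t\|^2.$$

We use the inequality of Freedman (1975): if martingale differences are bounded by $c$ and have total conditional variance at most $v$, their sum exceeds $\sqrt{2v\ell}+c\ell$ with probability at most $e^{-\ell}$. Applying it twice, we get with probability at least $1-2\delta/3$

$$\sum_t\|g_t\|^2\lesssim\lambda'^2\ell,\qquad\sum_t\langle\mathbb E_tg_t-g_t,d_t\rangle\lesssim\varrho\lambda'\ell.$$

Hence $\sum_t\langle\nabla F(x^t),d_t\rangle\lesssim\varrho\lambda'\ell$. By convexity, the output has excess risk $\lesssim\varrho\lambda'/n\lesssim\mathcal R(n,K)$. $\square$

### C.2. Proof of Theorem 3.3, part 2

For $K\ge Q^2$, use the instance of Appendix B.1 with $\delta=1/4$, whose minimizer lies in $\mathcal B$. Now let $K<Q^2$, and put

$$p=p(N,K),\qquad M=\lceil10KNp\rceil,\qquad R=\frac{Lp^b}{8\mu},\qquad w=\frac R{\sqrt{2M}}.$$

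Since $10KNp\le M\le11KNp$, the equality in (15) gives $\sigma p^a/38\le\mu w\le\sigma p^a/35$.

**The hard function.** Let $v_1,\dots,v_{2M}$ be a uniformly random orthonormal family in $\mathbb R^d$. For a small $\theta\in(0,1)$ and $j\le2M$, define

$$\varphi_j(y)=\max\Big\{\max_{k\le j}\big(\langle v_k,y\rangle-k\theta\big),\ 2(\|y\|-1)\Big\},\qquad\psi_j(y)=\min_z\Big\{\varphi_j(z)+\frac8\theta\|z-y\|^2\Big\}.$$

Each $\psi_j$ is convex, differentiable and $2$-Lipschitz. The minimizing $z$ lies within $\theta/8$ of $y$. Thus the value and gradient of $\psi_j$ at $y$ depend only on the restriction of $\varphi_j$ to that ball.

Consequently, $\psi_j$ and $\psi_{2M}$ have the same value and gradient at $y$ whenever

$$\|y\|\ge3\qquad\text{or}\qquad|\langle v_k,y\rangle|\le\theta/4\ \text{ for all }k\ge j.\tag{17}$$

In the first case, the radial term dominates throughout the ball. In the second, the $j$-th linear term dominates all later ones there.

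The point $y^\circ=-\frac1{2M}\sum_kv_k$ minimizes $\frac12\|y\|^2+\max_k\langle v_k,y\rangle$, and the radial term is inactive at $y^\circ$. Let $y_\star$ minimize $\frac12\|y\|^2+\psi_{2M}(y)$, and put $x_\star=Ry_\star$. The offsets and the smoothing change the objective uniformly by $O(M\theta)$. By strong convexity, we can therefore choose $\theta$, depending only on $M$, so that $\|x_\star-Ry^\circ\|\le w/4$. In particular, $\|x_\star\|\le2w\le L/\mu$.

**The distribution.** Let $q=1/(10N)$. Samples are of three types:

$$h(x,\xi)=\begin{cases}\dfrac{\mu R^2}p\,\psi_{2M}(x/R)&\text{with probability }p\quad\text{(hard)},\\[2mm]\dfrac{Lq^{-1/\beta}}4\,\mathrm{hub}_{w/4}(\|x-x_\star\|)&\text{with probability }q\quad\text{(hidden)},\\[2mm]0&\text{otherwise.}\end{cases}$$

The population minimizer is $x_\star$. Each of the first two types contributes at most $(L/2)^\beta$ to $\mathbb EL_\xi^\beta$.

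Stationarity forces $\nabla h(x_\star,\xi)=-\mu x_\star/p$ on hard samples, and this gradient vanishes on all other samples. Hence $\mathbb E\|\varepsilon\|^\alpha\le(2\mu w)^\alpha(1+p^{1-\alpha})\le\sigma^\alpha$, and the problem is admissible. The hidden samples ensure that

$$\|x-x_\star\|\ge w/4\quad\Longrightarrow\quad F(x)-F(x_\star)\ge Lq^bw/32\gtrsim\mathcal R(N,K).\tag{18}$$

**Simulation.** Run the method with the same sample types and internal randomness, but modify the answers. Answer the $j$-th query to a hard sample using $\psi_j$ in place of $\psi_{2M}$, and answer all other queries using $h=0$. If an $(M+1)$-st hard query is requested, stop and return $0$.

In this simulation, the $j$-th hard query point $Ry$ depends on the family only through $v_1,\dots,v_{j-1}$. Given these vectors, each $v_k$ with $k\ge j$ is uniform on the unit sphere of their orthogonal complement. If $\|y\|<3$, Chebyshev's inequality gives

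$$\mathbb P\big(|\langle v_k,y\rangle|>\theta/4\big)\le\frac{144}{\theta^2(d-2M)}.$$

For large $d$, condition (17) therefore holds at all simulated hard queries with probability at least $0.95$.

The dataset contains a hidden sample with probability at most $0.1$. The real run makes at most $KNp$ hard queries in expectation, so it makes more than $M$ with probability at most $0.1$. Outside these three exceptional events, induction on the queries shows that the real and simulated runs coincide. They thus have the same output with probability at least $3/4$.

The simulated output depends on the family only through $v_1,\dots,v_M$. Given these vectors, the component of $Ry^\circ$ orthogonal to them is symmetrically distributed and has norm $w/\sqrt2$. With probability at least $1/2$, its inner product with the simulated output is nonpositive. That output is then at distance at least $w/\sqrt2-w/4\ge w/4$ from $x_\star$.

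Hence (18) applies to the real output with probability at least $1/4$. This probability is averaged over the orthonormal family, so the same bound holds for some fixed family. $\square$
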